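# Hidden Mixing, Nearly Root-n Bunching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how precisely a kink reveals an elasticity when log ability is a mixture of normals and the mixing variable is unobserved. Bertanha, McCallum, and Seegert (2023) use normal mixtures over observed covariates to justify a Tobit estimator. We show that doing without the covariates costs less than any power of the sample size. If the bunching interval has length $2a$ and the normal component has standard deviation $\sigma$, the minimax rate is
$$n^{-1/2}(\log n)^{-1/4}\exp\big(a\sqrt{\log n}/\sigma\big).$$
One explicit moment condition attains this rate and yields uniformly valid confidence intervals. We also find the exact efficiency constant, a sharp bound on the error left by an imperfect fit to the income distribution, and the further cost of truncating the sample around the kink.

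## 1 Introduction

The mass of agents at a kink is widely used to measure responses to incentives, following Saez (2010) and Chetty et al. (2011). That mass depends on both the elasticity and the density of ability over an interval the researcher never sees. Without restrictions on the density, it says nothing about the size of the elasticity (Blomquist et al., 2021).

Bertanha, McCallum, and Seegert (2023), henceforth BMS, restrict log ability to be a mixture of normals whose means are a linear index of observed covariates. Their Lemma 1 shows that a mid-censored Tobit recovers the elasticity if it reproduces the unconditional distribution of income. This condition involves the marginal distribution alone, which raises a question. How much do the covariates contribute, and how much is already contained in the mixture structure?

This paper answers the question by leaving the mixing distribution entirely unknown. We make three contributions.

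The first is a quantitative version of the BMS lemma. Suppose a fitted mixture comes within $\eta$ of the true income CDF and has a bunching interval of length $2a^*$. Its elasticity error is at most of order
$$\eta\,(\log 1/\eta)^{1/4}\exp\big(a^*\sqrt{2\log(1/\eta)}/\sigma\big),$$
and this order is attained. The two mixtures may be generated by different covariates.

The second and main contribution is an efficiency theory. We construct an asymptotically normal estimator that uses income data only, and we prove a lower bound that matches it in rate and constant. Root-$n$ estimation is impossible, but the error is smaller than $n^{-1/2+c}$ for every $c>0$. The constant involves a geometric mean of the density of agents who do not bunch.

The third concerns truncation, which BMS recommend as a way to improve the fit. With hidden mixing, restricting the data to a window of half-width $\delta$ raises the loss relative to root-$n$ to $(1+2a/\delta)^{(1+o(1))\log n/(2\log\log n)}$.

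The closest work is by Pollinger (2023) and Song (2025), who obtain point identification from analyticity of the counterfactual density. Song also develops polynomial estimators and bias-aware inference. Normal mixtures are analytic, so identification in our model is an instance of their idea. Our results concern optimal precision. Huang (2026) derives minimax rates for shrinking kinks and Hölder densities, a class in which a fixed kink only partially identifies the elasticity. Goff (2026) gives bounds under shape restrictions. We know of no earlier minimax rate or efficiency bound for a fixed kink in a point-identified nonparametric class.

Several tools come from elsewhere. Our moment condition is a Carleman-type continuation formula (Aizenberg, 1993). The lower bounds build on approximation of the sign function across a gap, studied by Eremenko and Yuditskii (2007). The geometric mean comes from Szegő's theorem, as in the extremal problems of Widom (1969). Related statistical work treats analytic densities and normal mixtures with complete data (Golubev and Levit, 1996; Kim, 2014), extrapolation of entire functions (Batenkov, Demanet, and Mhaskar, 2019), and finite mixtures censored outside a known set (Tai and Aragam, 2023). A kink differs in that it removes an interval of unknown length and joins the remaining pieces.

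Section 2 sets out the model. Section 3 studies identification, and Section 4 studies estimation. Section 5 illustrates magnitudes, and Section 6 concludes. Appendix A contains the proofs.

## 2 Utility Maximization with a Kink

### 2.1 Model Setup and Solution

We use the iso-elastic model of BMS, without friction errors. An agent with ability $N^*$ chooses consumption $C$ and income $Y$ to maximize
$$C-\frac{N^*}{1+1/\varepsilon}\left(\frac{Y}{N^*}\right)^{1+1/\varepsilon}.$$
The log net-of-tax rate falls from $s_0$ to $s_1$ when log income $y$ crosses $k$. With $n^*=\log N^*$, the solution is
$$y=\min\{n^*+\varepsilon s_0,\ \max\{k,\ n^*+\varepsilon s_1\}\}.$$

The bunching interval has half-length $a=\varepsilon(s_0-s_1)/2$, so learning $a$ is the same as learning $\varepsilon$. Let $x^*$ be log ability measured from the midpoint of that interval, and let $f$ be its density. The researcher observes $n$ independent copies of
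$$W=y-k=\operatorname{sgn}(x^*)\,(|x^*|-a)_+ .$$
The bunching mass is $B=\int_{-a}^a f$. We call $(a,f)$ a structure.

### 2.2 Normal Mixtures with Unobserved Covariates

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Fix $\sigma>0$, $0<a_L<a_U<\infty$, and $B_L>0$.

**Assumption 1.** *The structure belongs to the set $\Theta$ of pairs $(a,f)$ with $a_L<a<a_U$, $B>B_L$, and $f=\phi_\sigma*\mu$ for some probability measure $\mu$.*

Thus log ability is the sum of an arbitrary random variable and an independent normal one. The Tobit model is the case in which the first term is a linear index of observed covariates. A mixture with a larger variance also satisfies the assumption, so $\sigma$ need only be a lower bound.

Neighborhoods in $\Theta$ refer to the distance $|a-a'|+\|f-f'\|_1$. Candidate values of $a$ are denoted $b$ and range over $\mathcal A=[a_L/2,\,2a_U]$.

## 3 Identification

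### 3.1 Identification from an Exact Fit

Counterfactual income $y_0=n^*+\varepsilon s_0$ has the same density as $y$ below $k$. Under Assumption 1 this density is analytic, so it is determined everywhere. It is also positive, so $B=\mathbb P(k\le y_0\le k+2a)$ determines $a$. The identifying condition that BMS impose on their mixtures, their Assumption 1, therefore holds automatically. This argument does not say how sensitive $a$ is to errors in the distribution of income.

### 3.2 A Moment Condition

We predict the bunching mass by a weighted average over agents who do not bunch. For a frequency $\Omega>0$, the simplest version sets $g_b(0)=1$ and
$$g_b(w)=-\frac{\sin\big(\Omega\sqrt{w^2+2b|w|}\big)}{\pi}\int_{-b}^b\frac{e^{\Omega\sqrt{b^2-u^2}}}{|w|+b-u}\,du,\qquad w\ne0. \tag{1}$$

Efficiency requires a larger family. Call a real polynomial $R$ *admissible* if $R(0)=1$ and $R$ has no zero in $[-1,1]$. Define
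$$\rho(z)=\sqrt{b^2-z^2},\qquad \zeta(z)=\frac{z}{b+\rho(z)},\qquad J(z)=\int_{-b}^b\frac{e^{\Omega\rho(u)}}{R(\zeta(u))}\frac{du}{z-u},$$
where $\operatorname{Re}\rho\ge0$. For $w\neq0$, let $x=w+b\operatorname{sgn}w$ and $\theta=\arccos(b/x)$. Set $g_b(0)=1$ and
$$g_b(w)=-\frac1\pi\operatorname{Im}\big[R(e^{i\theta})e^{i\Omega b\tan\theta}\big]J(x). \tag{2}$$
Equation 1 is the case $R=1$. The size of these weights is governed by
$$\Lambda_b=\Omega^{-1/2}e^{b\Omega}.$$

**Lemma 1.** *Let $R$ be admissible. There is a constant $C$ such that, for all large $\Omega$, all $(a,f)\in\Theta$, and all $b\in\mathcal A$,*
$$\left|\mathbb E g_b(W)-\int_{b-a}^{a-b}f(x)\,dx\right|\le C|a-b|\,\Omega^{-1/4}+C\Lambda_b\,\Omega^{-1}e^{-\sigma^2\Omega^2/2}.$$

The integral is oriented. It decreases strictly in $b$ and vanishes at $b=a$. Raising $\Omega$ inflates the weights like $e^{b\Omega}$, but reduces the bias by the much stronger factor $e^{-\sigma^2\Omega^2/2}$. This imbalance is why nearly root-$n$ estimation is possible.

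### 3.3 Identification from an Approximate Fit

**Theorem 1.** *Let*
$$\omega(\eta,b)=\eta\,(\log 1/\eta)^{1/4}\exp\big(b\sqrt{2\log(1/\eta)}/\sigma\big).$$

*(i) There is a constant $C$ such that, for all small $\eta$, any two structures $(a,f),(a^*,f^*)\in\Theta$ whose income CDFs differ by at most $\eta$ satisfy $|a^*-a|\le C\omega(\eta,a^*)$.*

*(ii) For every neighborhood in $\Theta$ there is $c>0$ such that, for all small $\eta$, the neighborhood contains two such structures with $|a^*-a|\ge c\,\omega(\eta,a^*)$.*

The best-fit distribution of an untruncated Tobit is a normal mixture. Part (i) therefore bounds the asymptotic bias of a Tobit with omitted or misspecified covariates by its lack of fit, provided the true and fitted structures both lie in $\Theta$.

## 4 Solutions

### 4.1 Estimation and Inference without Covariates

Let $M_n(b)=n^{-1}\sum_i g_b(W_i)$, and let $\hat a$ be the smallest minimizer of $|M_n|$ on $\mathcal A$. Define
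$$\hat\varepsilon=\frac{2\hat a}{s_0-s_1},\qquad 
\hat f=\frac{M_n(\hat a-n^{-1/4})-M_n(\hat a+n^{-1/4})}{4n^{-1/4}},\qquad
\widehat{\rm se}=\frac{\big(\sum_i g_{\hat a}(W_i)^2\big)^{1/2}}{n(s_0-s_1)\hat f}.$$
The asymptotic variance depends on
$$v_R=\frac1\pi\int_0^\pi|R(e^{i\theta})|^2f(a\sec\theta)\sin\theta\,d\theta,\qquad V_R=\frac{v_R}{(s_0-s_1)^2f(0)^2}.$$

**Theorem 2.** *Let $R$ be admissible. Suppose $\Omega\ge\sqrt{\log n}/\sigma$ for large $n$ and $\Omega=o(\log n)$. Then, uniformly on $\Theta$,*
$$\frac{\sqrt n\,(\hat\varepsilon-\varepsilon)}{\Lambda_a\sqrt{V_R}}\xrightarrow{d}N(0,1),\qquad \frac{\sqrt n\ \widehat{\rm se}}{\Lambda_a\sqrt{V_R}}\xrightarrow{p}1.$$

The usual Wald interval is thus uniformly valid in large samples, with no bias correction. At the frequency $\Omega_n=\sqrt{\log n}/\sigma$, the rate is
$$r_n=\frac{\sqrt\sigma}{\sqrt n\,(\log n)^{1/4}}\exp\left(\frac{\varepsilon(s_0-s_1)}{2\sigma}\sqrt{\log n}\right). \tag{3}$$
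The rate depends on the parameter being estimated. A larger elasticity hides a longer stretch of the ability distribution.

A researcher unwilling to specify $\sigma$ may take $\Omega=\sqrt{\log n}\,\log\log n$. Theorem 2 then gives valid intervals of length $n^{-1/2+o(1)}$ for each $\sigma>0$. No estimator is consistent uniformly over all $\sigma$. As $\sigma\downarrow0$, mixtures approximate every density in $L^1$, including observationally equivalent ones with different elasticities (compare Bertanha and Moreira, 2020).

### 4.2 The Efficiency Bound

Define
$$G(a,f)=\exp\left\{\frac1\pi\int_0^\pi\log f(a\sec\theta)\,d\theta\right\},\qquad V_*(a,f)=\frac{G(a,f)}{2(s_0-s_1)^2f(0)^2},$$
with $\exp(-\infty)=0$. As $\theta$ varies, $a\sec\theta$ runs over the abilities of agents who do not bunch, so $G$ is a weighted geometric mean of their density.

Let $\ell\ge0$ be a bounded, continuous, even loss function that is nondecreasing on $[0,\infty)$. Let $Z$ be standard normal. In the next theorem, $r_n$ is evaluated at the structure that generates the data.

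**Theorem 3.** *(i) For every $(a_0,f_0)\in\Theta$, every neighborhood $\mathcal U$ of it, and every sequence of estimators $\tilde\varepsilon$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal U}\ \mathbb E\,\ell\!\left(\frac{\tilde\varepsilon-\varepsilon}{r_n}\right)\ \ge\ \mathbb E\,\ell\big(V_*(a_0,f_0)^{1/2}Z\big).$$

*(ii) There is one sequence of estimators $\tilde\varepsilon$ such that, at every $(a_0,f_0)\in\Theta$,*
$$\inf_{\mathcal U}\ \limsup_{n\to\infty}\ \sup_{\mathcal U}\ \mathbb E\,\ell\!\left(\frac{\tilde\varepsilon-\varepsilon}{r_n}\right)=\mathbb E\,\ell\big(V_*(a_0,f_0)^{1/2}Z\big).$$

*(iii) No estimator has error $o_p(r_n)$ uniformly on any neighborhood. Hence $r_n$ is the minimax rate on every neighborhood in $\Theta$.*

The estimator in part (ii) uses a small pilot sample to select $R$.

The constant $V_*$ is positive exactly when $\int|\log f(x)|(1+x^2)^{-1}dx<\infty$. It is zero when log ability has exponential or Gaussian tails. At such a structure the constant vanishes as the neighborhood shrinks, but part (iii) shows that the order $r_n$ cannot be improved on any fixed neighborhood. Smaller models that impose thin tails may allow faster rates, and we do not determine those.

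### 4.3 Truncated Samples

Suppose now that the $n$ observations are drawn conditionally on $|y-k|\le\delta$, for a fixed $\delta>0$. Let
$$L_n=\frac{\log n}{2\log\log n},\qquad r_{n,\gamma}=n^{-1/2}\left(1+\frac{2a}{\delta}\right)^{\gamma L_n}.$$

**Theorem 4.** *(i) If $\gamma>1$, there is an estimator with $\sup_\Theta\mathbb P(|\tilde\varepsilon-\varepsilon|>r_{n,\gamma})\to0$.*

*(ii) If $0<\gamma<1$, then $\liminf_n\sup_{\mathcal U}\mathbb P(|\tilde\varepsilon-\varepsilon|>r_{n,\gamma})\ge1/2$ for every estimator and every neighborhood $\mathcal U$.*

The rate is still $n^{-1/2+o(1)}$, but it is slower than $r_n$ for every finite window. Truncation guards against failures of the model far from the kink. Theorem 4 gives the price of that protection when Assumption 1 holds and covariates are unavailable.

## 5 Magnitudes for the EITC

At the first kink of the Earned Income Tax Credit (EITC) studied by BMS, $s_0-s_1=\log1.34$. Their truncated Tobit estimates are near 0.25 for all filers and near 0.75 for the self-employed. Table 1 evaluates the exponential factor in Equation 3 at these values.

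**Table 1: The factor $\exp(a\sqrt{\log n}/\sigma)$ for $n=10^5$**

| | $\sigma=0.5$ | $\sigma=0.25$ | $\sigma=0.1$ | $\sigma=0.05$ |
|---|---|---|---|---|
| $\varepsilon=0.25$ | 1.3 | 1.6 | 3.5 | 12 |
| $\varepsilon=0.75$ | 2.1 | 4.4 | 41 | 1,700 |

These numbers evaluate one factor of an asymptotic formula and are not finite-sample risks. They suggest that hidden mixing is costly when the normal component is narrow relative to the bunching interval. Estimates should therefore be reported for a range of $\sigma$, as BMS do for their Lipschitz constant.

## 6 Conclusion

An independent normal component in log ability lets a kink reveal the elasticity at nearly the parametric rate, whatever the rest of the heterogeneity may be. The remaining loss is governed by the length of the bunching interval relative to the spread of that component. Friction errors, heterogeneous elasticities, and the finite-sample choice of $\Omega$ are left for future work.

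## References

Aizenberg, L. (1993). *Carleman's Formulas in Complex Analysis*. Kluwer.

Batenkov, D., L. Demanet, and H. Mhaskar (2019). Stable soft extrapolation of entire functions. *Inverse Problems* 35.

Bertanha, M., A. H. McCallum, and N. Seegert (2023). Better bunching, nicer notching. *Journal of Econometrics* 237(2). arXiv:2101.01170.

Bertanha, M. and M. J. Moreira (2020). Impossible inference in econometrics: Theory and applications. *Journal of Econometrics* 218.

Blomquist, S., W. K. Newey, A. Kumar, and C.-Y. Liang (2021). On bunching and identification of the taxable income elasticity. *Journal of Political Economy* 129.

Chetty, R., J. N. Friedman, T. Olsen, and L. Pistaferri (2011). Adjustment costs, firm responses, and micro vs. macro labor supply elasticities. *Quarterly Journal of Economics* 126.

Eremenko, A. and P. Yuditskii (2007). Uniform approximation of sgn x by polynomials and entire functions. *Journal d'Analyse Mathématique* 101. arXiv:math/0604324.

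Goff, L. (2026). Partial identification from bunching at kinks and notches. arXiv:2205.10310.

Golubev, G. K. and B. Y. Levit (1996). Asymptotically efficient estimation for analytic distributions. *Mathematical Methods of Statistics* 5.

Huang, K. (2026). Weak identification in bunching designs: Rare events and counterfactual uncertainty. arXiv:2610.40719.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* 20.

Pollinger, S. (2023). Kinks know more: Policy evaluation beyond bunching with an application to solar subsidies. Working paper.

Saez, E. (2010). Do taxpayers bunch at kink points? *American Economic Journal: Economic Policy* 2.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society.

Song, M. (2025). Identification and inference in general bunching designs. arXiv:2411.03625.

Tai, W. M. and B. Aragam (2023). Learning mixtures of Gaussians with censored data. arXiv:2305.04127.

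van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Widom, H. (1969). Extremal polynomials associated with a system of curves in the complex plane. *Advances in Mathematics* 3.

## A Appendix

### A.1 Preliminaries

Write $z=x+it$. Positive constants $c,C$ may change from line to line. They may depend on $\sigma,a_L,a_U,B_L,R,\delta$ and, in the lower bounds, on a fixed base structure. The frequency $\Omega$ is always large.

*Mixtures.* Each $f=\phi_\sigma*\mu$ is entire, and
$$|f(z)|\le f(x)e^{t^2/2\sigma^2},\qquad |f'(z)|\le C(1+|t|)e^{t^2/2\sigma^2}. \tag{A.1}$$
In particular, these densities are uniformly bounded and Lipschitz on $\mathbb R$. Since $B>B_L$, the measure $\mu$ puts mass at least $B_L/2$ on a fixed compact interval. Hence $f$ is bounded below on compact sets, uniformly on $\Theta$.

*Deconvolution.* If $h$ is entire, of exponential type, and real on $\mathbb R$, then
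$$\nu(x)=\int h(x+it)\phi_\sigma(t)\,dt\quad\text{is real and satisfies}\quad \phi_\sigma*\nu=h. \tag{A.2}$$
Indeed, $\phi_\sigma*\nu(x)$ averages $h$ against a rotation-invariant distribution centered at $x$, so the mean value property applies.

*The maps $\rho$ and $\zeta$.* Both are analytic off the real half-lines $|x|\ge b$. There $p=\operatorname{Re}\rho$ satisfies $(p^2-t^2)(1+x^2/p^2)=b^2$, so
$$|t|\le\operatorname{Re}\rho(z)\le\sqrt{b^2+t^2}. \tag{A.3}$$
Also $\zeta^{\pm1}=(b\mp\rho)/z$, which gives $|\zeta|\le1$ and $\zeta+1/\zeta=2b/z$. On the half-lines write $x=b\sec\theta$ and $\xi=\sqrt{x^2-b^2}=b|\tan\theta|$. The limits from above are $\rho=-ib\tan\theta$ and $\zeta=e^{i\theta}$, and
$$\frac{dx}{x^2}=\frac{\sin\theta\,d\theta}{b},\qquad \frac{dx}{\xi^2}=\frac{d\theta}{b\sin\theta}. \tag{A.4}$$

*Szegő's theorem.* Let $q$ be integrable and almost everywhere positive on $(0,\pi)$. Over real polynomials with $R(0)=1$,
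$$\inf_R\frac1\pi\int_0^\pi|R(e^{i\theta})|^2q(\theta)\,d\theta=\exp\left\{\frac1\pi\int_0^\pi\log q(\theta)\,d\theta\right\}. \tag{A.5}$$
The infimum is unchanged if $R$ must have no zeros in the closed unit disc (Simon, 2005, Theorems 1.7.1 and 2.3.1, applied to the even extension of $q$). The averages of $\log\sin\theta$ and $\log|1-e^{4i\theta}|$ on $(0,\pi)$ are $-\log2$ and $0$.

### A.2 The Moment Condition - Proof of Lemma 1

**Lemma A.1.** *Let $\Psi$ be analytic in the upper half-plane, tend to zero at infinity, and be continuous up to $\mathbb R$ apart from at most logarithmic singularities at $\pm b$. Suppose $\psi=-\operatorname{Im}\Psi/\pi$ equals one on $(-b,b)$. Let $g(w)=\psi(w+b\operatorname{sgn}w)$ and $d=a-b$. For every $T>0$,*
$$\left|\mathbb Eg(W)-\int_{-d}^df\right|\le C|d|\int_0^T|\Psi(it)|(1+t)e^{t^2/2\sigma^2}dt+Ce^{T^2/2\sigma^2}\sup_x|\Psi(x+iT)|.$$

**Proof.** A change of variables gives
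$$\mathbb Eg(W)=\int_{-a}^af+\int_b^\infty\psi(x)f(x+d)\,dx+\int_{-\infty}^{-b}\psi(x)f(x-d)\,dx.$$
Because $\psi=1$ on $(-b,b)$, this equals
$$\int_{-d}^df-\frac1\pi\operatorname{Im}\left[\int_0^\infty\Psi(x)f(x+d)\,dx+\int_{-\infty}^0\Psi(x)f(x-d)\,dx\right].$$
Move both half-lines to height $T$ by Cauchy's theorem. The vertical segments contribute
$$i\int_0^T\Psi(it)\,[f(it+d)-f(it-d)]\,dt.$$
The second inequality in (A.1) bounds this term, and the first bounds the horizontal integrals. $\square$

For Lemma 1, take $\Psi=R(\zeta)e^{-\Omega\rho}J$. On $(-b,b)$, Plemelj's formula gives $\operatorname{Im}J=-\pi e^{\Omega\rho}/R(\zeta)$, so $\psi=1$ there. On the half-lines we obtain Equation 2.

Choose $T=\sigma^2\Omega$. Since $\rho(u)\le b-u^2/2b$, we have $\int_{-b}^b e^{\Omega\rho}\le C\Lambda_b$. With (A.3), this gives $|\Psi(x+iT)|\le C\Lambda_be^{-\Omega T}/T$, which yields the second term in Lemma 1.

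On the imaginary axis, $|it-u|\ge\sqrt{t|u|}$ and $\sqrt{b^2+t^2}-b\ge t^2/(t+2b)$. Thus
$$|\Psi(it)|\le Ct^{-1/2}\exp\{-\Omega t^2/(t+2b)\}.$$
For $t\le T$ and $\Omega\ge4b/\sigma^2$, we have $t^2/2\sigma^2\le\frac34\Omega t^2/(t+2b)$. The first integral in Lemma A.1 is therefore at most
$$C\int_0^\infty(1+t)\,t^{-1/2}\exp\left\{-\frac{\Omega t^2}{4(t+2b)}\right\}dt\le C\Omega^{-1/4}.\qquad\square$$

### A.3 The Size of the Weights

**Lemma A.2.** *Uniformly in $b\in\mathcal A$ and $(a,f)\in\Theta$:*

*(i) $|g_b|\le C\Lambda_b$ and $|\partial_bg_b|\le e^{C\Omega}$;*

*(ii) $\mathbb Eg_a(W)^2=\Lambda_a^2\,(v_R+o(1))$;*

*(iii) if $R(\zeta)=1+\zeta^2$, the total variation of $g_b$ is at most $C\Omega\Lambda_b$.*

**Proof.** Write $g_b=-HJ/\pi$, where $H$ is the imaginary part in Equation 2. Since $R$ is real, $H$ vanishes at $x=\pm b$, and $|H|\le C\min(1,\Omega\xi)$.

Split $J=J_1+J_2$, where $J_1$ integrates over $|u|\le b/2$. Put $l(w)=\log(1+2b/|w|)$. Then
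$$|J_1|\le \frac{C\Lambda_b}{|x|},\quad |J_1'|\le \frac{C\Lambda_b}{x^2},\quad |J_2|\le Ce^{7b\Omega/8}l(w),\quad |J_2'|\le\frac{Ce^{7b\Omega/8}}{|w|(|w|+2b)}.$$
As $\xi^2=w^2+2b|w|$, we get $|HJ_2|\le C\Omega e^{7b\Omega/8}=o(\Lambda_b)$. This proves the first bound in (i).

For the second, hold $w$ fixed. Substituting $u=bv$ in $J$ gives $|J|\le Ce^{b\Omega}l(w)$ and $|\partial_bJ|\le Ce^{b\Omega}(1+\Omega l(w))$. Also $|\partial_bH|\le C\Omega|w|/\xi$. Hence $|\partial_bg_b|\le C\Omega^2e^{b\Omega}$.

For (ii), Laplace's method gives $xJ_1(x)/\Lambda_b\to\sqrt{2\pi b}$ uniformly in $|x|>b$. By (A.4),
$$\Lambda_a^{-2}\,\mathbb Eg_a^2=\frac2\pi\int_0^\pi H^2f(a\sec\theta)\sin\theta\,d\theta+o(1).$$
Now $2H^2=|R|^2-\operatorname{Re}[R^2e^{2i\Omega a\tan\theta}]$. The oscillating term contributes $o(1)$ uniformly. To see this, remove a small interval around $\pi/2$, where the integrand is bounded, and integrate by parts on the rest, where the amplitude is uniformly Lipschitz.

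For (iii), $|R(e^{i\theta})|=2b/|x|$, so $|H'|\le C\Omega/\xi$. The bounds on $J_1$ and $J_2$ give $\int_{|x|>b}(|H'J|+|HJ'|)\,dx\le C\Omega\Lambda_b$. The jumps at $w=0$ add 2. $\square$

### A.4 A Least Favorable Path

Call a structure *Cauchy-tailed* if $\mu$ is the sum of a compactly supported nonnegative measure and a positive multiple of the standard Cauchy distribution. Then $f(x)\asymp(1+x^2)^{-1}$, so $G(a,f)>0$. By (A.1) and Cauchy's estimates, $|f'|+|f''|\le Cf$ on $\mathbb R$.

**Lemma A.3.** *For each $\lambda\in(0,1)$, every neighborhood of $(a_0,f_0)$ contains a Cauchy-tailed $(a_0,f)$ with $G(a_0,f)\ge(1-\lambda)G(a_0,f_0)$.*

**Proof.** Restrict the mixing measure of $f_0$ to $[-K,K]$, multiply it by $1-\lambda'$, and assign the remaining mass to the Cauchy distribution. For small $\lambda'<\lambda$ and all large $K$, the result lies in the neighborhood. Reducing the Cauchy weight to $\lambda'$ gives a lower bound on the density. This bound increases with $K$, has a logarithm that is integrable in $\theta$, and has a limit of at least $(1-\lambda')f_0$. Monotone convergence completes the proof. $\square$

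The next lemma lengthens the bunching interval while barely changing the income distribution.

**Lemma A.4.** *Let $(a,f)$ be Cauchy-tailed. Let $R$ be a real polynomial divisible by $(1-\zeta^4)^2$, with $R(0)=1$, and put*
$$u_R=\frac1\pi\int_0^\pi\frac{|R(e^{i\theta})|^2}{f(a\sec\theta)\sin\theta}\,d\theta.$$
*For large $\Omega$ there are a number $\kappa\sim f(0)\sqrt{8a/(\pi\Omega)}\,e^{-a\Omega}$ and a real entire function $S$, vanishing at $\pm\infty$, with the following properties. Write $A(x)=\operatorname{sgn}(x)f(x)-S(x)$.*

*(i) $|A|\le C\kappa$ on $|x|\ge a$, and $\int_{|x|>a}(A')^2/f\sim4f(0)^2u_R\Lambda_a^{-2}$.*

*(ii) $|S'|+|S''|\le\Omega^C/(1+x^2)$ on $\mathbb R$.*

*(iii) $S'=\phi_\sigma*\nu$, where $|\nu(x)|\le\Omega^C\kappa\, e^{\sigma^2\Omega^2/2}/(1+x^2)$.*

**Proof.** Throughout, $\rho,\zeta,\xi,\theta$ are defined with $b=a$.

*Step 1: a band-limited version of $f$.* Let $\chi$ be smooth and even, with values in $[0,1]$, equal to one on $[-1/4,1/4]$, and supported in $[-1/2,1/2]$. Obtain $\tilde f$ by multiplying the Fourier transform of $f$ by $\chi(\cdot/\Omega)$. The inverse transform of $\chi$ is bounded by $Ce^{|t|/2}/(1+x^2)$, so
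$$|\tilde f(z)|\le Ce^{\Omega|t|/2}/(1+x^2).$$
Next, integrate by parts twice in the inverse transform of $e^{-\sigma^2u^2/2}(1-\chi(u/\Omega))$ and convolve with $\mu$. This gives, on $\mathbb R$,
$$|f-\tilde f|+|f'-\tilde f'|\le Ce^{-c\Omega^2}/(1+x^2).$$
Fourier inversion also shows that $\tilde f\to f$ locally uniformly on $\mathbb C$.

*Step 2: construction.* Define
$$q(t)=\frac{\tilde f(it)}{\pi\cosh(\Omega\sqrt{a^2+t^2})},\qquad \kappa=\int q(t)\,dt,\qquad D(z)=\int q(u)\left[\frac1{z-iu}-\frac1z\right]du.$$
For $|t|\ge8a$ we have $|q(t)|\le Ce^{-\Omega|t|/2}$, which is negligible. Laplace's method on the remaining range gives the stated asymptotics of $\kappa$, and $\int|tq(t)|\,dt\le C\kappa\Omega^{-1/2}$. Therefore, for $x\ne0$,
$$|D(z)|\le C\kappa\Omega^{-1/2}x^{-2},\qquad |D'(z)|\le C\kappa\Omega^{-1/2}|x|^{-3}.$$

The function $\cosh(\Omega\rho)$ is entire. By Plemelj's formula, the Cauchy integral $\kappa/z+D(z)$ jumps by $2\pi q(t)$ from left to right across the imaginary axis. The jumps in
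$$S_0(z)=\operatorname{sgn}(x)\tilde f(z)-\cosh(\Omega\rho)\,[\kappa/z+D(z)]$$
thus cancel, and $S_0$ is entire.

Let
$$Q(z)=\tfrac12\big[R(\zeta)e^{\Omega\rho}+R(1/\zeta)e^{-\Omega\rho}\big].$$
This is even in $\rho$, hence analytic for $z\ne0$. Let $p$ be the principal part at zero of $(\cosh(\Omega\rho)-Q)/z$. Because $R(0)=1$, it is also the principal part of $(1-R(1/\zeta))e^{-\Omega\rho}/(2z)$. So $p$ is a polynomial in $1/z$ without constant term, of degree at most $j=\deg R+1$. Cauchy's formula on $|z|=a/2$ shows that its coefficients are bounded in $\Omega$.

Set $S=S_0+\kappa[(\cosh(\Omega\rho)-Q)/z-p]$. This function is entire and real on $\mathbb R$, and
$$S=\operatorname{sgn}(x)\tilde f-\kappa Q/z-\cosh(\Omega\rho)D-\kappa p\qquad(x\ne0). \tag{A.6}$$

*Step 3: proof of (i).* For real $|x|\ge a$, we have $\cosh(\Omega\rho)=\cos(\Omega\xi)$ and $Q=\operatorname{Re}[R(e^{i\theta})e^{-i\Omega a\tan\theta}]$. Equation A.6 gives $|A|\le C\kappa$ and $S(\pm\infty)=0$.

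Differentiate, using $|R'(e^{i\theta})|\le C\sin\theta$ and $d\theta/dx=a/(|x|\xi)$:
$$A'(x)=\frac{\kappa\Omega\operatorname{sgn}x}{\xi}\operatorname{Im}\big[R(e^{i\theta})e^{-i\Omega a\tan\theta}\big]+O\!\left(\frac{\kappa}{x^2}+\frac{\kappa\Omega^{1/2}|\sin\Omega\xi|}{|x|\,\xi}\right).$$
The remainder has squared norm $O(\kappa^2\Omega\log\Omega)$ in $L^2(dx/f)$. The integrand defining $u_R$ is bounded. By (A.4) and the Riemann–Lebesgue lemma, the squared norm of the leading term is asymptotic to
$$\frac{\pi\kappa^2\Omega^2u_R}{2a}\sim4f(0)^2u_R\Lambda_a^{-2}.$$

*Step 4: proof of (ii) and (iii).* Let $\Pi(t)=\kappa e^{\Omega\sqrt{a^2+t^2}}+e^{\Omega|t|/2}$. Since $1+\zeta^2$ divides $R$, we have $|R(\zeta^{\pm1})|\le C/|z|$ for $|z|\ge1$. Equations A.3 and A.6 then give
$$|S+\kappa p|\le C\Pi(t)x^{-2}\quad(|x|\ge1),\qquad |S|\le C\Pi(t)|x|^{-j}\quad(0<|x|\le4).$$

On the circle $|z-it_0|=1/\Omega$, the quantity $(z-it_0)^2+\Omega^{-2}$ has modulus $2|x|/\Omega$. Apply the maximum principle to $S$ times the $j$th power of this quantity. It shows that $|S|\le C\Omega^j\Pi(t)$ for $|x|\le1/(2\Omega)$, and hence for all $|x|\le4$.

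Now use Cauchy's estimates on discs of radius $1/\Omega$, applied to $S$ for $|x|\le3$ and to $S+\kappa p$ for $|x|\ge3$. Since $p'$ and $p''$ are $O(|z|^{-2})$ in the latter region,
$$|S'(z)|+|S''(z)|\le\Omega^C\,\Pi(t)/(1+x^2)\quad\text{on }\mathbb C.$$
Setting $t=0$ proves (ii).

Part (iii) follows from (A.2) once we know that $\int\Pi\phi_\sigma\le C\kappa e^{\sigma^2\Omega^2/2}$. For $|t|\ge\sigma^2\Omega/4$, use $\Omega\sqrt{a^2+t^2}\le\Omega|t|+2a^2/\sigma^2$. For smaller $|t|$, use $\Omega\sqrt{a^2+t^2}\le a\Omega+\sigma^2\Omega^2/4$. The second term of $\Pi$ contributes at most $2e^{\sigma^2\Omega^2/8}$. $\square$

Consider the path $(a+d,\ f-dS')$. Its mixing measure is $\mu-d\,\nu$, and $\int\nu=\int S'=0$. By part (iii) and the Cauchy component of $\mu$, the path eventually lies in any given neighborhood of $(a,f)$ in $\Theta$, provided
$$|d|\,\Omega^C\kappa\, e^{\sigma^2\Omega^2/2}\to0. \tag{A.7}$$

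Let $P_d$ be the law of $W$ along the path. For $w\ne0$ put $x=w+a\operatorname{sgn}w$. The density of $P_d$ at $w$ is $f-dS'$ evaluated at $x+d\operatorname{sgn}x$. Taylor's theorem and part (ii) give, uniformly in $w$,
$$P_d(W\le w)-P_0(W\le w)=d\,A(x)+O(d^2\Omega^C), \tag{A.8}$$
$$\frac{dP_d}{dP_0}(w)=1+d\,\dot l(w)+O(d^2\Omega^C). \tag{A.9}$$
Here $\dot l(w)=A'(x)/f(x)$ for $w\neq0$. At $w=0$, (A.8) holds with $x=a$, and (A.9) holds with $\dot l(0)=[A(a)-A(-a)]/B$. The score $\dot l$ has mean zero and is bounded by $\Omega^C$. The atom contributes only $O(\kappa^2)$ to its variance, so
$$I=\mathbb E\,\dot l^{\,2}\sim4f(0)^2u_R\Lambda_a^{-2}. \tag{A.10}$$

### A.5 Approximate Fit - Proof of Theorem 1

**Part (i).** Take $b=a^*$, $R=1+\zeta^2$, and $\Omega=\sqrt{2\log(1/\eta)}/\sigma$. Integration by parts and Lemma A.2(iii) show that the expectations of $g_b$ under the two structures differ by at most $C\Omega\Lambda_b\eta$. Apply Lemma 1 to each structure. Since $f$ is bounded below on compact sets,
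$$(c-C\Omega^{-1/4})\,|a-a^*|\le C\Omega\Lambda_b\eta\le C\omega(\eta,a^*).$$

**Part (ii).** Use Lemma A.3 to choose a Cauchy-tailed structure in the neighborhood. Take the path of Section A.4 with $R=(1-\zeta^4)^2$,
$$\Omega=\sqrt{2\log(1/\eta)}/\sigma-(\log1/\eta)^{-1/4},\qquad d=c\eta/\kappa.$$
Condition A.7 holds, because $\eta e^{\sigma^2\Omega^2/2}$ decays faster than any power of $\Omega$. By (A.8), the two CDFs differ by at most $Cc\eta+o(\eta)$, which is below $\eta$ for small $c$. Finally, $d\asymp\eta\,\Omega^{1/2}e^{a\Omega}\asymp\omega(\eta,a+d)$, since $d\Omega\to0$. $\square$

### A.6 Asymptotic Normality - Proof of Theorem 2

All statements are uniform on $\Theta$. Note that $e^{C\Omega}=n^{o(1)}$, and that the last term in Lemma 1 is at most $C\Lambda_b/(\Omega\sqrt n)$.

Let $D_n(b)=M_n(b)-\mathbb Eg_b(W)$. Lemma A.2(i) gives $\mathbb ED_n(a)^2+\mathbb E\int_{\mathcal A}(D_n')^2\le e^{C\Omega}/n$. By the Cauchy–Schwarz inequality, simultaneously for all $b\in\mathcal A$,
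$$|D_n(b)-D_n(a)|\le|b-a|^{1/2}\,O_p(e^{C\Omega}n^{-1/2}). \tag{A.11}$$
Hence $\sup_b|D_n(b)|=O_p(e^{C\Omega}n^{-1/2})$.

By Lemma 1, $M_n$ has opposite signs at the endpoints of $\mathcal A$ with probability tending to one. On that event $M_n(\hat a)=0$, and Lemma 1 gives $\hat a-a=O_p(e^{C\Omega}n^{-1/2})$. It follows that $\Lambda_{\hat a}/\Lambda_a\to1$ in probability and, by (A.11), that $D_n(\hat a)-D_n(a)=o_p(n^{-1/2})$. Applying Lemma 1 once more,
$$0=(2f(0)+o_p(1))(a-\hat a)+D_n(a)+o_p(\Lambda_an^{-1/2}).$$

The variables $g_a(W_i)/\Lambda_a$ are bounded and have mean $o(1)$. Their second moment is $v_R+o(1)$, and $v_R$ is bounded away from zero. The Lindeberg theorem proves the first claim.

Lemma 1 and the bound on $\sup|D_n|$ give $\hat f-f(0)=o_p(1)$. Also $\|g_{\hat a}-g_a\|_\infty=o_p(1)$ by Lemma A.2(i). The law of large numbers then gives $n^{-1}\sum_i g_{\hat a}(W_i)^2=\Lambda_a^2(v_R+o_p(1))$, which proves the second claim. $\square$

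### A.7 The Efficiency Bound - Proof of Theorem 3

**Parts (i) and (iii).** Fix a Cauchy-tailed $(a,f)$ in the interior of $\mathcal U$, and a polynomial $R$ as in Lemma A.4. For $h\in\mathbb R$, take the path of Section A.4 with
$$\Omega=\Omega_n-(\log n)^{-1/4},\qquad d=h/\sqrt{nI}.$$
By (A.10), $|d|\kappa\le C|h|/(\Omega\sqrt n)$. Since $n^{-1/2}e^{\sigma^2\Omega^2/2}$ decays faster than any power of $\Omega$, condition A.7 holds.

The remainder in (A.9) has mean zero and is bounded by $n^{-1+o(1)}$, so its sum over the sample is $o_p(1)$. Also $\sup|\dot l|/\sqrt{nI}\to0$. Expanding the logarithm, the sample log-likelihood ratio is
$$hZ_n-h^2/2+o_p(1),\qquad Z_n=(nI)^{-1/2}\sum_i\dot l(W_i)\xrightarrow{d}N(0,1).$$
The Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) applies to such experiments. It states that, for any statistics $T_n$ and any constant $K$,
$$\sup_{\mathcal H\text{ finite}}\ \liminf_n\ \max_{h\in\mathcal H}\ \mathbb E_h\,\ell(T_n-Kh)\ge\mathbb E\,\ell(KZ).$$

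Because $\Omega-\Omega_n\to0$ and $d\Omega\to0$, we have $r_n\sim\Lambda_a/\sqrt n$ along the path. The elasticity therefore moves by
$$\frac{2d}{s_0-s_1}=(1+o(1))\,r_nKh,\qquad K^2=\frac1{(s_0-s_1)^2f(0)^2u_R}.$$
The factor $1+o(1)$ is harmless because $\ell$ is continuous and has a limit at infinity. So the left side of part (i) is at least $\mathbb E\ell(KZ)$.

Apply (A.5) with the weight $|1-e^{4i\theta}|^4/[f(a\sec\theta)\sin\theta]$. It gives $\inf_Ru_R=2/G(a,f)$, and thus $\sup_RK^2=V_*(a,f)$. This number is positive, so taking $\ell(u)=\min(|u|,1)$ shows that the error cannot be uniformly $o_p(r_n)$. Together with Theorem 2, this proves (iii).

For (i), let $(a,f)$ approach $(a_0,f_0)$ as in Lemma A.3, with $\lambda\downarrow0$. The densities are uniformly Lipschitz, so $L^1$ convergence implies $f(0)\to f_0(0)$. Hence $\liminf V_*(a,f)\ge V_*(a_0,f_0)$.

**Part (ii).** List the admissible polynomials with rational coefficients as $R_1,R_2,\ldots$. Equation A.5 with the weight $f(a\sec\theta)\sin\theta$ gives $\inf_jv_{R_j}=G/2$, that is, $\inf_jV_{R_j}=V_*$. Each $V_{R_j}$ is continuous on $\Theta$.

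Fix $N$. On the first $\lfloor\sqrt n\rfloor$ observations, compute the standard errors for $R_1,\ldots,R_N$ at a common frequency satisfying Theorem 2, and select the smallest. Use the selected polynomial and the frequency $\Omega_n$ on the remaining observations. By Theorem 2 and independence of the two subsamples, the risk converges uniformly on $\Theta$ to
$$\mathbb E\,\ell\big(\min_{j\le N}V_{R_j}^{1/2}Z\big).$$

By a diagonal argument, the uniform approximation error still vanishes if $N=N_n\to\infty$ slowly enough. For every $j$, the limiting worst-case risk of this estimator on $\mathcal U$ is then at most $\sup_{\mathcal U}\mathbb E\ell(V_{R_j}^{1/2}Z)$. Shrink $\mathcal U$ and take the infimum over $j$. Part (i) gives the reverse inequality. $\square$

### A.8 Truncated Samples - Proof of Theorem 4

**Part (i).** Choose $1<\gamma'<\gamma$ and $m=\lceil\gamma'L_n\rceil$. For $b\in\mathcal A$, put $\beta=b+\delta$ and
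$$\tau(z)=\frac{b^2+\beta^2-2z^2}{\beta^2-b^2}.$$
In the upper half-plane let $\Gamma(z)$ be the root of $\Gamma+1/\Gamma=2\tau$ with $|\Gamma|>1$, and extend it continuously to $\mathbb R$. It has modulus one on $b\le|x|\le\beta$ and is real elsewhere on $\mathbb R$. On $[-b,b]$ it lies between 1 and $\Gamma(0)=1+2b/\delta$.

Apply Lemma A.1 to
$$\Psi(z)=\Gamma(z)^{-m}\int_{-b}^b\frac{\Gamma(u)^m}{z-u}\,du.$$
The resulting weight, again denoted $g_b$, vanishes for $|w|\ge\delta$. On $b<|x|<\beta$,
$$|\operatorname{Im}\Gamma^{-m}|\le m|\operatorname{Im}\Gamma|\le Cm(|x|-b)^{1/2},$$
so $|g_b|\le Cm(1+2b/\delta)^m$.

Take $T=\sqrt m$. Since $\Gamma/\tau$ increases with $\tau$ for $\tau>1$,
$$\Gamma(it)/\Gamma(0)\ge\tau(it)/\tau(0)\ge1+t^2/\beta^2.$$
Thus $|\Psi(it)|\le Ct^{-1/2}(1+t^2/\beta^2)^{-m}$. For large $m$ and $t\le T$, concavity of the logarithm gives $e^{t^2/2\sigma^2}\le(1+t^2/\beta^2)^{m/2}$. The first integral in Lemma A.1 therefore tends to zero.

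At height $T$ we have $|\Gamma|\ge|\tau|\ge m/\beta^2$. The second term in Lemma A.1 is then at most $(C/m)^m=n^{-\gamma'/2+o(1)}$. The window has probability at least $B_L$, so
$$c|a-b|-Cn^{-1/2}\le\big|\mathbb E[g_b(W)\mid |W|\le\delta]\big|\le C|a-b|+Cn^{-1/2}.$$

Let $\tilde a$ minimize the absolute sample mean of $g_b$ over a grid of mesh $1/n$ in $\mathcal A$. Apply Hoeffding's inequality at every grid point, and compare $\tilde a$ with the grid point nearest to $a$. With probability at least $1-C/n$,
$$|\tilde a-a|\le Cm\sqrt{\frac{\log n}{n}}\,\big[(1+2\tilde a/\delta)^m+(1+2a/\delta)^m\big].$$
The right side is $n^{-1/2+o(1)}$, so the ratio of the two powers tends to one. As $\gamma'<\gamma$, the bound is $o(r_{n,\gamma})$ uniformly on $\Theta$.

**Part (ii).** Choose $\gamma<\gamma'<1$ and $\lambda>0$ with $\gamma'(1+\lambda)<1$. Fix a Cauchy-tailed $(a,f)$ in the interior of $\mathcal U$. Put $m=\lfloor\gamma'L_n\rfloor$, $\beta=a+\delta$, and $q=1+2a/\delta$.

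Theorem 1 of Eremenko and Yuditskii (2007) concerns the best uniform approximation of $\operatorname{sgn}x$ on $\alpha\le|x|\le1$ by polynomials of degree at most $2m+1$. It states that the error is asymptotic to
$$\frac{1-\alpha}{\sqrt{\pi\alpha m}}\left(\frac{1-\alpha}{1+\alpha}\right)^m.$$
Taking $\alpha=a/\beta$ gives a polynomial $p_m$ with $|p_m-\operatorname{sgn}|\le Cq^{-m}$ on $a\le|x|\le\beta$. Markov's inequality on each interval gives $|p_m'|\le Cm^2q^{-m}$ there.

Let $\tilde f$ be the Taylor polynomial of $f$ at zero of degree $\lfloor2\lambda m\rfloor$. Since $f$ is entire, $|f-\tilde f|+|f'-\tilde f'|=O(q^{-m})$ on $[-\beta,\beta]$. Set $S=p_m\tilde f$ and $A=\operatorname{sgn}(x)f-S$. Then
$$|A|+|A'|\le Cm^2q^{-m}\quad\text{on } a\le|x|\le\beta.$$

The polynomial $S$ has degree at most $N=2(1+\lambda)m+1$ and is bounded on $[a,\beta]$. Bernstein's growth inequality and Cauchy's estimates give $|S'(z)|+|S''(z)|\le C^N(1+|z|)^N$. By (A.2), $S'=\phi_\sigma*\nu$ with $|\nu(u)|\le C^N(|u|+\sqrt N)^N$.

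Let $K=3\sigma\sqrt{\log n}$. On $[-K,K]$ we have $|\nu|\le n^{\gamma'(1+\lambda)/2+o(1)}$. Outside it, $|\nu(u)|\le\sqrt n\,e^{Nu^2/K^2}$, where $N/K^2\to0$. Replacing $\nu$ by $\nu_K=\nu\,\mathbb I_{[-K,K]}$ therefore changes $\phi_\sigma*\nu$ by at most $1/n$ on $[-\beta-1,\beta+1]$, for large $n$.

Take $d=n^{-1/2}q^mm^{-3}=n^{-1/2+o(1)}$. Then $d(1+K^2)\sup|\nu_K|\to0$, so $\mu-d\,\nu_K$ is eventually a positive measure that converges to $\mu$ in total variation. Normalize it and pair it with the half-length $a+d$. This structure eventually lies in $\mathcal U$.

Expand as in (A.9). Up to a normalizing constant, the likelihood ratio on the window is, uniformly,
$$1+O\big(dm^2q^{-m}+d^2C^N+d/n\big)=1+o(n^{-1/2}).$$
The chi-squared divergence between the two truncated laws is thus $o(1/n)$, and the total variation distance between the laws of the samples tends to zero.

At both structures $r_{n,\gamma}=o(d)$, so for large $n$ no value of $\tilde\varepsilon$ is within $r_{n,\gamma}$ of both elasticities. The two error probabilities therefore sum to at least $1-o(1)$. $\square$
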